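# Spatial Regression at Random Planar Sites, and a Sharp $\sqrt{n\log n}$ Rate for a Class of Smooth Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A log transformation turns multiplicative errors, such as those in LiDAR ranging, into additive errors with unknown mean. You et al. (2023) obtained the rate $\sqrt n$ for modified least squares in this setting and left open what spatial weights would gain. We study this question for $n$ independent sites in a planar region of area proportional to $n$, with a smooth regression function and bounded covariates. The log-errors are a stationary Gaussian field whose spectral density is bounded below by a Gaussian function, plus a nugget of variance $\tau_n^2\to0$. We prove that no estimator converges faster than $\sqrt{n\log\min(n,\tau_n^{-2})}$, however smooth the field is. Without a nugget, this is $\sqrt{n\log n}$. The bound is sharp when the field is mean-square differentiable and the covariates are i.i.d., nondegenerate and identify the parameter. In that case, explicit pairwise weights attain it. With known covariance, a generalized modified least squares estimator is also asymptotically normal and efficient, and for uniform sites we find the exact constant.

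## 1 Introduction

Measurement errors that scale with the signal occur throughout geodesy. For light detection and ranging (LiDAR), a standard model is $z(s)=x(s)^T\theta\cdot\varsigma(s)$, where $\varsigma$ is a positive, spatially correlated error. Its logarithm is a special case of
$$y_i=g(x_i;\theta)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where observation $i$ is made at a site $s_i$ and the errors need not have mean zero.

Modified least squares removes this mean by centering the residuals (Lim et al., 2014). You et al. (2023) studied the method at independent random sites in a growing region and obtained the rate $\sqrt n$. They expected a spatial weight matrix to do at least as well, and left its asymptotic theory open. We ask how much weights, or any other method, can gain.

A heuristic suggests that the rate itself can change. If the error field is differentiable, two sites at distance $r$ give a difference whose noise variance is of order $r^2$. In the plane, about $nr\,dr$ pairs lie at distance $r$, so the pairs carry information of order $n\int_{n^{-1/2}}^1dr/r\asymp n\log n$. The difficulty lies in the converse. A smoother field allows higher-order cancellation within clusters, and for an analytic field distant sites matter as well.

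Earlier increasing-domain work avoids this issue. Lahiri (2003), Lahiri and Zhu (2006) and Wang and Zhu (2009) use random sites but do not invert the covariance matrix. The likelihood conditions of Mardia and Marshall (1984) are verified for separated sites. Bachoc (2018), the closest work on our design, handles inverse covariance matrices by keeping the nugget of the working model bounded away from zero.

Differencing nearby observations is an established idea (Yatchew, 1997; Druckenmiller and Hsiang, 2018). Paciorek (2010) showed numerically that covariates varying on a fine scale raise the precision of generalized least squares. Bolin and Wallin (2026) and Datta and Stein (2025) relate consistency on a fixed domain to the roughness of the covariate, and the latter use spacing-weighted differences. These results do not give the optimal increasing-domain rate.

In kernel approximation, the inverse covariance matrix is bounded through the smallest distance between sites (Schaback, 1995; Wenzel and Iske, 2024). Here that distance is of order $n^{-1/2}$. The resulting bound on the norm of the inverse is of order $n^\nu$ for Matérn smoothness $\nu$, and exponential in $n$ for the Gaussian covariance. Barthelmé and Usevich (2021) give finer results for a single shrinking cluster.

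For planar Gaussian errors whose spectral density has a Gaussian lower bound, we show that this norm is $O_p(n)$. We also show that the information is $O_p(n\log n)$ for all bounded covariates. Close pairs attain this order when the field is differentiable, there is no nugget, and the covariates are i.i.d. and nondegenerate. In that setting, smoothness beyond the first derivative affects only the constant.

Section 2 gives the estimators, assumptions and theorems. Section 3 contains examples, and Section 4 discusses limitations. Proofs of the theorems are in the Appendix.

## 2 Materials and methods

### 2.1 Multiplicative regression with spatial weights

Let $e(\theta)$ be the vector of residuals $y_i-g(x_i;\theta)$. For a positive semidefinite matrix $M$ with $M\mathbf 1=0$, let $\hat\theta(M)$ minimize
$$S_n(\theta;M)=e(\theta)^TMe(\theta)$$
over the parameter set $\Theta$. The mean of the errors drops out of this criterion. Modified least squares takes $M=I-n^{-1}\mathbf 1\mathbf 1^T$, for which $S_n=n^{-1}\sum_{i<j}(e_i-e_j)^2$. It therefore weights all pairs equally.

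Let $\tau_n\ge0$ describe the size of the nugget. We assume $\tau_n\to0$, allow $\tau_n=0$, and put
$$L_n=\log\min(n,\tau_n^{-2}).$$
Our first weight matrix $M_{\rm P}$ favors close pairs:
$$e^TM_{\rm P}e=\sum_{i<j}w_{ij}(e_i-e_j)^2,\qquad w_{ij}=\frac{1\{|s_i-s_j|\le1\}}{|s_i-s_j|^2+\max(\tau_n^2,n^{-1})}.$$
The second uses the covariance matrix $\Sigma$ of the errors given the sites:
$$M_{\rm G}=\Sigma^{-1}-\frac{\Sigma^{-1}\mathbf 1\mathbf 1^T\Sigma^{-1}}{\mathbf 1^T\Sigma^{-1}\mathbf 1}.$$

### 2.2 Asymptotic framework and sampling design

We use the stochastic design of Lahiri (2003) and You et al. (2023) in the plane. The set $R_0\subset[-1/2,1/2]^2$ has nonempty interior and a boundary of measure zero. The vectors $U_1,U_2,\dots$ are i.i.d. on $R_0$, with a density $\phi$ that is continuous and positive on $\bar R_0$. The sites are $s_i=\sqrt n\,U_i$, and the sampling region is $R_n=\sqrt n\,R_0$.

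### 2.3 Notation and assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put
$$\beta(M)=\max_{|v|_\infty\le1}v^TMv,\qquad T_n=\operatorname{tr}\Sigma^{-1}.$$
Let $P_\theta$ be the joint law of the sites, covariates and responses.

**Assumption 1** (Regression function). The covariates lie in a compact set $\mathcal D$. The set $\Theta\subset\mathbb R^p$ is compact and convex, with $\theta_0$ in its interior. The function $g$ is twice continuously differentiable on $\mathcal D\times\Theta$.

**Assumption 2** (Gaussian errors).

1. $\varepsilon_i=\mu+Z(s_i)+\tau_n\xi_i$. Here $Z$ is a centered, stationary, mean-square continuous Gaussian field and the $\xi_i$ are i.i.d. standard normal. These two components are independent of each other and of the sites and covariates.
2. The spectral measure of $Z$ satisfies $\mathcal F(d\omega)\ge c_0e^{-a|\omega|^2}d\omega$ for some $a,c_0>0$.
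3. $\int|\omega|^2\mathcal F(d\omega)<\infty$, that is, $Z$ is mean-square differentiable.

**Assumption 3** (Covariates). The $x_i$ are i.i.d. with a fixed law and are independent of the sites and errors. The matrix $\Sigma_g=\operatorname{Var}\{\partial g(x_1;\theta_0)/\partial\theta\}$ is positive definite, and $\operatorname{Var}\{g(x_1;\theta)-g(x_1;\theta_0)\}>0$ for $\theta\ne\theta_0$.

No mixing condition is imposed. Unlike You et al. (2023), we also do not require the largest eigenvalue of $\Sigma$ to be bounded. As Bachoc (2018) observes, clusters of sites make it unbounded under this design.

### 2.4 Asymptotic properties

The lower bound allows the covariates to depend on the sites in any way.

**Theorem 1** (Lower bound). *Under Assumptions 1, 2-(1) and 2-(2),*
$$\|\Sigma^{-1}\|=O_p(n),\qquad\beta(\Sigma^{-1})=O_p(nL_n).$$
*Moreover, for every $\delta>0$ there is $c>0$ with the following property. Put $r_n=c(nL_n)^{-1/2}$. For all large $n$, every unit vector $u$ and every estimator $\tilde\theta$,*
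$$\max_{\theta\in\{\theta_0,\ \theta_0+2r_nu\}}P_\theta\big(|u^T(\tilde\theta-\theta)|\ge r_n\big)\ge\tfrac12-\delta.$$
*The estimator may use the law of the errors, including $\mu$.*

**Remark 1.** The proof bounds the total variation distance, so it also limits variable selection. Under these assumptions, no procedure can consistently distinguish a zero coefficient from one of size $o((nL_n)^{-1/2})$.

The rate can be attained without Gaussianity, stationarity or a covariance model.

**Theorem 2** (Attainment). *Suppose that Assumptions 1 and 3 hold and that, for a constant $C$,*
$$E\{(\varepsilon_i-\varepsilon_j)^2\mid s_1,\dots,s_n\}\le C(|s_i-s_j|^2+\tau_n^2).\tag{2}$$
*Then $\hat\theta(M_{\rm P})-\theta_0=O_p((nL_n)^{-1/2})$. Assumptions 2-(1) and 2-(3) imply (2).*

For the efficiency bound, let $P_{n,u}$ be the law of the data when the responses are generated with $\theta=\theta_0+T_n^{-1/2}u$. Note that $T_n$ depends on the data only through the sites.

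**Theorem 3** (Asymptotic normality and efficiency). *Under Assumptions 1–3, both $T_n/(nL_n)$ and its reciprocal are $O_p(1)$. For every $u\in\mathbb R^p$, under $P_{n,u}$,*
$$T_n^{1/2}\{\hat\theta(M_{\rm G})-\theta_0\}-u\overset d\to N(0,\Sigma_g^{-1}).$$
*For every estimator sequence $\tilde\theta_n$ and every continuous loss $\mathcal L\ge0$ with convex symmetric sublevel sets,*
$$\sup_{c>0}\liminf_n\sup_{|u|\le c}E_{n,u}\mathcal L\{T_n^{1/2}(\tilde\theta_n-\theta_0)-u\}\ge E\mathcal L\{N(0,\Sigma_g^{-1})\}.$$

**Theorem 4** (Exact constant). *Suppose that Assumption 2 holds and that $\phi\equiv\lambda$ is constant. Let $\Pi$ be a planar Poisson process of intensity $\lambda$, independent of $Z$, and put*
$$\Lambda=\operatorname{Var}\{\nabla Z(0)\mid\Pi,\ Z(0),\ (Z(t))_{t\in\Pi}\},\qquad\kappa=\pi\lambda\,E(\det\Lambda)^{-1/2}.$$
*Then $0<\kappa<\infty$ and $T_n/(nL_n)\overset p\to\kappa$. Hence, if Assumptions 1 and 3 also hold,*
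$$\sqrt{nL_n}\,\{\hat\theta(M_{\rm G})-\theta_0\}\overset d\to N(0,\kappa^{-1}\Sigma_g^{-1}).$$

## 3 Examples

The examples are analytic; we report no simulations.

### 3.1 Models with a logarithmic gain

Let $Z$ have covariance $\sigma(h)=\int e^{-t|h|^2}m(dt)$, where $m$ is a nonzero finite measure on $(0,\infty)$. This class contains the Gaussian, Matérn, powered exponential and Cauchy families. Restricting $m$ to a compact interval of positive mass verifies Assumption 2-(2). Assumption 2-(3) holds when $\int t\,m(dt)<\infty$, as it does for the Gaussian covariance and for Matérn smoothness $\nu>1$.

For a multiplicative model, take $z_i=(1+x_i^T\theta)\varsigma_i$, with $1+x^T\theta>0$ on $\mathcal D\times\Theta$. Let the $x_i$ be i.i.d., independent of the sites and errors, and have nonsingular covariance. Then Assumption 3 holds, because no nonzero affine function of $x_1$ vanishes almost surely. Some normalization of the scale is needed: for $g=\log(x^T\theta)$ one has $\theta_0^T\partial g/\partial\theta=1$, so $\Sigma_g$ is singular.

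For a direct comparison, take $g=x\theta$ with independent symmetric signs $x_i$, uniform sites, no nugget, and $\sigma(h)=e^{-|h|^2/\rho^2}$. Apart from the constraint to $\Theta$, the unweighted estimator has error $\sum x_i(\varepsilon_i-\bar\varepsilon)/\sum(x_i-\bar x)^2$. Lindeberg's theorem, applied given the errors, gives asymptotic variance $1/n$. Since $\Lambda\preceq\operatorname{Var}\nabla Z(0)=2\rho^{-2}I$, Theorem 4 gives the weighted estimator asymptotic variance
$$\frac1{\kappa n\log n}\le\frac2{\pi\lambda\rho^2\,n\log n}.$$

### 3.2 Models with other rates

A fixed nugget variance $\tau^2>0$ gives $\beta(\Sigma^{-1})\le n/\tau^2$, so the proof of Theorem 1 excludes any rate faster than $\sqrt n$. The same happens for rough fields and in higher dimensions. In dimension $d$, the sites are $s_i=n^{1/d}U_i$.

**Proposition 1.** *Suppose that Assumptions 1 and 2-(1) hold in dimension $d$, and that $\mathcal F(d\omega)\ge c_0(1+|\omega|^2)^{-\nu-d/2}d\omega$ for some $c_0,\nu>0$. If $d\ge3$, or if $d=2$ and $\nu<1$, then the estimation bound of Theorem 1 holds with $r_n=cn^{-1/2}$.*

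On the other hand, Assumption 2-(2) cannot simply be dropped. Let $\mathcal F$ be supported in $|\omega|\le1/10$, let $\tau_n=0$, and take $g=x\theta$ with signs as above. Put $k=\lceil\sqrt n\rceil$. On $R_n$, the Taylor polynomial of $Z$ of degree $k-1$ has root mean square error at most $C(\sqrt n/10)^k/k!\le Ce^{-k}$.

Let $M$ project off the polynomials of degree less than $k$, evaluated at the sites. Its rank is at least $(1/2-o(1))n$, so $|Mx|^2\ge(1/2-o_p(1))n$. Therefore $|\hat\theta(M)-\theta_0|\le|M\varepsilon|/|Mx|=O_p(e^{-\sqrt n})$.

## 4 Summary and discussion

Under Assumptions 1–3, spatial weights raise the information in planar regression from order $n$ to order $nL_n$, and no method does better. The efficient estimator does not use $\mu$, while the lower bound treats $\mu$ as known. Thus the centering used for multiplicative errors has no asymptotic cost here.

The gain is proved for i.i.d. covariates and a vanishing nugget. Theorem 1 also covers bounded functions of the coordinates, as used in surface fitting, but we claim no gain for them. The efficient estimator requires the covariance, and the constant $\kappa$ is established only for uniform sites. We do not know whether Assumption 2-(2) can be replaced by continuity and positivity of the spectral density.

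## A Proofs

Throughout, $\Pi$ is a planar Poisson process of constant intensity $\lambda$, and $B_r$ is the closed disc of radius $r$ about $0$. A *cell* is a half-open unit square of the integer lattice. A *configuration* is a locally finite subset of $\mathbb R^2\setminus\{0\}$. On $\mathbb C^2$ we use the bilinear product $\zeta\cdot\zeta'=\zeta_1\zeta_1'+\zeta_2\zeta_2'$. The constants $c,C>0$ may change from line to line.

We first quote two standard results.

**Lemma 1.** *(i) (Mecke formula; Last and Penrose, 2017, Chapter 4.) For measurable $f\ge0$,*
$$E\sum_{t\in\Pi}f(t,\Pi\setminus\{t\})=\lambda\int Ef(t,\Pi)\,dt.$$

*(ii) (van der Vaart and Wellner, 1996, Theorem 3.11.5.) Suppose that, under $P_{n,0}$ and for each $u$,*
$$\log(dP_{n,u}/dP_{n,0})=u^T\Delta_n-\tfrac12u^TJu+o_p(1),\qquad\Delta_n\overset d\to N(0,J),$$
*with $J$ positive definite. Then, for all statistics $\tilde u_n$ and all $\mathcal L$ as in Theorem 3,*
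$$\sup_c\liminf_n\sup_{|u|\le c}E_{n,u}\mathcal L(\tilde u_n-u)\ge E\mathcal L\{N(0,J^{-1})\}.$$

The next lemma is the main step. It constructs an entire function that equals one at the origin and vanishes at every other site. The nearest site costs its reciprocal distance, and all remaining sites together cost a factor with more than two moments.

**Lemma 2.** *Fix $b,\lambda>0$. There is a measurable function $V(\Gamma,h)\in[1,\infty]$, defined for configurations $\Gamma$ and $0<|h|\le1$, with the following properties.*

*(i) If $V(\Gamma,h)<\infty$ and $|h|\le|t|$ for all $t\in\Gamma$, there is an entire function $F$ on $\mathbb C^2$ with*
$$F(0)=1,\qquad F=0\text{ on }\Gamma\cup\{h\},\qquad|F(\zeta)|\le|h|^{-1}V(\Gamma,h)\,e^{b|\zeta|^2}.$$

*(ii) $\sup_hEV(\Pi,h)^{9/4}<\infty$.*

**Proof.** *Step 1: a polynomial for the points in a disc.* Fix an integer $m\ge1$. List the points of $\Gamma\cap B_m$ as $t_1,\dots,t_N$ in order of increasing norm. Put $t_0=h$, $r_j=|t_j|$ and $\varrho=\max(m,\sqrt{N+1})$.

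The affine function $1-\zeta\cdot t_j/r_j^2$ vanishes at $t_j$, and its modulus is at most $(\varrho/r_j)(1+|\zeta|/\varrho)$.

Group the points into pairs $(t_0,t_1),(t_2,t_3),\dots$. Consider a pair $t,t'$ with norms $r\le r'$ and angle $\vartheta$ between them. The line through the pair has distance
$$rr'|\sin\vartheta|/|t-t'|\ge r|\sin\vartheta|/2$$
from the origin. The affine function that equals one at $0$ and vanishes on this line is therefore bounded by $2\varrho(r|\sin\vartheta|)^{-1}(1+|\zeta|/\varrho)$.

For each pair, use either this function or the product of the two one-point functions, whichever has the smaller leading constant. By taking a weighted geometric mean,
$$\min\Big\{\frac{\varrho^2}{rr'},\frac{2\varrho}{r|\sin\vartheta|}\Big\}\le2\,\frac\varrho r\Big(\frac\varrho{r'}\Big)^{3/5}|\sin\vartheta|^{-2/5}.$$
Use the one-point function for an unpaired last point, and let $F_1$ be the product of the chosen functions.

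We have $1+|\zeta|/\varrho\le Ce^{b|\zeta|^2/(3\varrho^2)}$, and there are at most $N+1\le\varrho^2$ affine factors. The ordering also gives
$$(\varrho/r_{2k-1})^{3/5}(\varrho/r_{2k})\le(\varrho/r_{2k-1})^{4/5}(\varrho/r_{2k})^{4/5}.$$
Hence $|F_1(\zeta)|\le|h|^{-1}X_me^{b|\zeta|^2/3}$, where
$$X_m=C^{N+1}\varrho\prod_{j=1}^N(\varrho/r_j)^{4/5}\prod_{\text{pairs}}|\sin\vartheta|^{-2/5}.$$
We define $X_m$ by this formula whether or not $h$ is nearest to the origin.

*Step 2: moments of $X_m$.* Let $\Gamma=\Pi$. Given $N$, the unordered points are i.i.d. uniform on $B_m$. The pair angles are independent, uniform, and independent of the radii. In $X_m^{12/5}$ the radii have exponent $-48/25>-2$ and the sines have exponent $-24/25>-1$, so both singularities are integrable. Using $\varrho\le2^Nm$ and $(N+1)^N\le e^{N+1}N!$, we obtain
$$E(X_m^{12/5}\mid N)\le C^{N+1}\varrho^{12/5}(\varrho/m)^{48N/25}\le C^{N+1}m^3\big\{1+(N!/m^{2N})^{24/25}\big\}.$$
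Since $P(N=k)\le(\lambda\pi m^2)^k/k!$,
$$EX_m^{12/5}\le Cm^3\sum_{k\ge0}\Big[\frac{(Cm^2)^k}{k!}+\Big\{\frac{(Cm^2)^k}{k!}\Big\}^{1/25}\Big]\le e^{C_1m^2}.\tag{3}$$
The last step uses $x^k/k!\le2^{-25k}\exp(2^{25}x)$. The constant $C_1$ depends only on $b$ and $\lambda$.

*Step 3: choice of the disc.* Put $\delta=b/45$ and $A=16C_1+1$. Let $N_Q$ be the number of Poisson points in a cell. By dominated convergence, there is an integer $k_0$ such that
$$E\exp\big[(A+1)\delta^{-1}N_Q1\{N_Q>k_0\}\big]\le e^{1/4}.$$
Call a point of $\Gamma$ *crowded* if its cell contains more than $k_0$ points of $\Gamma$. Up to a null set, $4m^2$ cells cover $B_m$. Markov's inequality shows that, for $\Gamma=\Pi$, the disc $B_m$ contains more than $\delta m^2$ crowded points with probability at most $e^{-Am^2}$.

Let $m_*$ be the least positive integer such that $B_m$ contains at most $\delta m^2$ crowded points for every integer $m\ge m_*$. Then $m_*<\infty$ almost surely and $P(m_*=m)\le e^{-A(m-1)^2}$. Hölder's inequality and (3) give
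$$EX_{m_*}^{9/4}\le\sum_{m\ge1}e^{15C_1m^2/16}\,e^{-A(m-1)^2/16}<\infty,\tag{4}$$
uniformly in $h$. From now on, $F_1$ is the polynomial for $m=m_*$.

*Step 4: crowded points outside the disc.* Put
$$F_2(\zeta)=\prod_t\{1-(\zeta\cdot t/|t|^2)^3\},$$
where $t$ runs over the crowded points outside $B_{m_*}$. For every $r>0$, at most $4\delta r^2$ of these points lie in $B_r$. The product thus converges locally uniformly, and integration by parts yields
$$\log|F_2(\zeta)|\le\sum_t\log\Big(1+\frac{|\zeta|^3}{|t|^3}\Big)\le12\delta|\zeta|^2\int_0^\infty\frac{x\,dx}{1+x^3}\le\frac b3|\zeta|^2.$$

*Step 5: the remaining points.* Divide the uncrowded points outside $B_{m_*}$ into $4k_0$ classes, according to the parities of the cell coordinates and the rank of the point within its cell. After adjoining $0$, each class is a set $S$ whose points are at distance at least one from each other.

We interpolate on $S$ by the usual diagonal dominance argument. The function $\psi(\zeta)=\prod_{l=1}^2(\sin\zeta_l/\zeta_l)^3$ satisfies $\psi(0)=1$ and
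$$|\psi(s+\mathrm iq)|\le Ce^{6|q|}(1+|s|)^{-3}.$$
For a sufficiently large absolute constant $\gamma$, the matrix $[\psi(\gamma(t-t'))]_{t,t'\in S}$ has off-diagonal absolute row sums at most $1/2$. Its inverse on $\ell^\infty(S)$ therefore has norm at most two.

Consequently, some function $\sum_{t\in S}c_t\psi(\gamma(\zeta-t))$ with $|c_t|\le2$ equals one at $0$ and vanishes on the rest of $S$. It is entire and bounded by $Ce^{6\gamma|\zeta|}$. The product $F_3$ of these functions over all classes satisfies $|F_3(\zeta)|\le C_2e^{b|\zeta|^2/3}$, with $C_2\ge1$ nonrandom.

Take $F=F_1F_2F_3$ and $V=C_2X_{m_*}$, with $V=\infty$ if $m_*=\infty$. This proves (i), and (4) proves (ii). ∎

From now on, $b=1/(12a)$. For a configuration $\Gamma$ with nearest point $h$, put
$$W(\Gamma)=\begin{cases}V(\Gamma\setminus\{h\},h)/|h|,&|h|\le1,\\ V(\Gamma,(1,0)),&\text{otherwise},\end{cases}\qquad D(\Gamma)=1+\sum_{t\in\Gamma}e^{-b|t|^2/2}.$$
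Let $K(\Gamma)=1/\operatorname{Var}\{Z(0)\mid Z(t),t\in\Gamma\}$ be the kriging precision. For $t\in\Pi$, write $\Pi_t=(\Pi\setminus\{t\})-t$ and $Y_t=W(\Pi_t)^2D(\Pi_t)$.

**Lemma 3.** *Under Assumptions 2-(1) and 2-(2):*

*(i) $K(\Gamma)\le CW(\Gamma)^2$.*

*(ii) For almost every realization of $\Pi$ and every finitely supported real family $(w_t)_{t\in\Pi}$,*
$$\operatorname{Var}\sum_tw_tZ(t)\ge c\sum_tw_t^2/Y_t.$$

*(iii) $P\{W(\Pi)^2D(\Pi)>x\}\le C/x$ for $x\ge1$.*

**Proof.** We use reproducing kernel duality, as in Parzen (1961). Let $f$ be entire, with $|f(s+\mathrm iq)|\le C_f\exp\{-c_f|s|^2+|q|^2/(4a)\}$ for some $c_f>0$. By Cauchy's theorem, $f(\cdot+\mathrm iq)$ has Fourier transform $\hat f(\omega)e^{-\omega\cdot q}$. Plancherel's theorem gives
$$\|f\|_*^2:=\iint|f(s+\mathrm iq)|^2e^{-|q|^2/a}\,ds\,dq=\frac a{4\pi}\int|\hat f(\omega)|^2e^{a|\omega|^2}d\omega.$$
Fourier inversion, the Cauchy–Schwarz inequality and Assumption 2-(2) now show that, for finite sums,
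$$\Big|\sum_tw_tf(t)\Big|^2\le C\|f\|_*^2\operatorname{Var}\sum_tw_tZ(t).\tag{5}$$

Let $F$ be the function of Lemma 2 that corresponds to $W(\Gamma)$, and put $f_\Gamma(\zeta)=F(\zeta)e^{-2b\,\zeta\cdot\zeta}$. Then
$$|f_\Gamma(s+\mathrm iq)|\le W(\Gamma)e^{-b|s|^2+|q|^2/(4a)}.$$
Applying (5) to $f_\Gamma$ and to sums on $\Gamma\cup\{0\}$ with $w_0=1$ proves (i).

For (ii), take $f=\sum_tc_tf_{\Pi_t}(\cdot-t)$ with $c_t=w_t/Y_t$. Then $f(t)=c_t$, and
$$\|f\|_*^2\le C\sum_{t,t'}|c_tc_{t'}|W(\Pi_t)W(\Pi_{t'})e^{-b|t-t'|^2/2}\le C\sum_tc_t^2Y_t.$$
Both $\sum w_tf(t)$ and $\sum c_t^2Y_t$ equal $\sum w_t^2/Y_t$, so (5) gives (ii).

Finally, $D(\Pi)$ has all moments. Lemma 2 and Hölder's inequality give $\sup_hE\{V(\Pi,h)^2D(\Pi)\}^{17/16}<\infty$. Apply the Mecke formula to the nearest point, noting that $D(\Pi\cup\{h\})\le2D(\Pi)$. This yields
$$P(W^2D>x)\le Cx^{-17/16}+\lambda\int_{B_1}\min\{1,C(x|h|^2)^{-17/16}\}\,dh\le C/x.\qquad∎$$

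The last lemma treats both estimators. Let $\dot G(\theta)$ be the $n\times p$ matrix of derivatives of $g(x_i;\theta)$, and write $\dot G=\dot G(\theta_0)$.

**Lemma 4.** *Let Assumptions 1 and 3 hold. Let $M$ be a positive semidefinite matrix depending only on the sites, with $M\mathbf 1=0$. Suppose that*
$$\beta(M)=O_p(nL_n),\quad\frac{nL_n}{\operatorname{tr}M}=O_p(1),\quad\|M\|_F=o_p(nL_n),\quad|M\varepsilon|^2=O_p(nL_n).$$
*Then $\dot G^TM\dot G/\operatorname{tr}M\overset p\to\Sigma_g$, and*
$$\hat\theta(M)-\theta_0=(\dot G^TM\dot G)^{-1}\dot G^TM\varepsilon+o_p((nL_n)^{-1/2})=O_p((nL_n)^{-1/2}).$$

**Proof.** If $v$ has i.i.d. bounded centered entries and $A$ is a fixed symmetric matrix, then
$$E\,v^TAv=\operatorname{Var}(v_1)\operatorname{tr}A,\qquad\operatorname{Var}(v^TAv)\le C\|A\|_F^2.\tag{6}$$
Centering does not change a quadratic form in $M$. Applying (6) given the sites therefore proves the first assertion.

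Let $d_\theta$ have entries $g(x_i;\theta)-g(x_i;\theta_0)$. In the same way, $d_\theta^TMd_\theta/\operatorname{tr}M$ converges in probability to $\operatorname{Var}\{g(x_1;\theta)-g(x_1;\theta_0)\}$. The convergence is uniform on $\Theta$, because the square root of this ratio has Lipschitz constant at most $C\{\beta(M)/\operatorname{tr}M\}^{1/2}=O_p(1)$. Since $L_n\to\infty$, we also have
$$\max_{|v|_\infty\le1}|v^TM\varepsilon|\le\sqrt n\,|M\varepsilon|=o_p(nL_n).\tag{7}$$
Now $S_n(\theta;M)-S_n(\theta_0;M)=d_\theta^TMd_\theta-2d_\theta^TM\varepsilon$, so Assumption 3 gives consistency.

Put $u=\hat\theta(M)-\theta_0$. With probability tending to one, $\dot G(\hat\theta)^TM(\varepsilon-d_{\hat\theta})=0$. Uniformly over entries, $\dot G(\hat\theta)=\dot G+O(|u|)$ and $d_{\hat\theta}=\dot Gu+O(|u|^2)$. By (7) and the bound on $\beta(M)$,
$$\dot G^TM\varepsilon=\dot G^TM\dot Gu+|u|\,o_p(nL_n).$$
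Given the sites and errors, the left side has mean zero and covariance $|M\varepsilon|^2\Sigma_g$. It is therefore $O_p((nL_n)^{1/2})$, and the expansion follows. ∎

### Proof of Theorem 1

Take $\lambda=2\max\phi$. Thinning $\Pi$ gives a Poisson process on $R_n$ with intensity $2\phi(s/\sqrt n)$. It consists of a Poisson number, with mean $2n$, of i.i.d. points having the law of $s_1$. We can thus couple the design so that all sites belong to $\Pi$ with probability tending to one.

On this event, Lemma 3(ii) gives $\Sigma\succeq\operatorname{diag}(c/Y_{s_i}+\tau_n^2)$, and hence
$$\Sigma^{-1}\preceq C\operatorname{diag}\{\min(Y_{s_i},\tau_n^{-2})\}.\tag{8}$$
By Lemma 3(iii) and the Mecke formula, for $x\ge2$,
$$P\Big(\max_{t\in\Pi\cap R_n}Y_t>x\Big)\le\frac{Cn}x,\qquad E\sum_{t\in\Pi\cap R_n}\min(Y_t,x)\le Cn\log x.\tag{9}$$
The first inequality proves $\|\Sigma^{-1}\|=O_p(n)$.

Put $H_n=L_ne^{L_n}$. For large $n$, either $\tau_n^{-2}\le H_n$ or $H_n=n\log n$. In both cases, with probability tending to one, every minimum in (8) is at most $\min(Y_{s_i},H_n)$. The second inequality in (9) then gives $\beta(\Sigma^{-1})=O_p(nL_n)$.

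Given the sites and covariates, the responses are Gaussian. Pinsker's inequality yields
$$\operatorname{TV}(P_\theta,P_{\theta_0})\le E\min\{1,\tfrac12(d_\theta^T\Sigma^{-1}d_\theta)^{1/2}\}\le E\min\{1,C|\theta-\theta_0|\beta(\Sigma^{-1})^{1/2}\}.$$
For $|\theta-\theta_0|=2r_n$, small $c$ and large $n$, this is at most $2\delta$. The events $\{|u^T(\tilde\theta-\theta)|<r_n\}$ for the two parameter values are disjoint. Their probabilities under the respective laws therefore sum to at most $1+2\delta$. ∎

### Proof of Theorem 2

Write $w(h)=1\{|h|\le1\}/(|h|^2+e^{-L_n})$. Direct integration gives
$$\int w^{1/2}\le2\pi,\qquad\int w\sim\pi L_n,\qquad\int w^2\le\pi e^{L_n}.$$
Since $e^x/x^2$ increases for $x\ge2$, for large $n$ we have
$$e^{L_n}/L_n^2\le n/(\log n)^2.\tag{10}$$

The density of a site is at most $C/n$, and it is at least $c/n$ on a disc of radius $c\sqrt n$. For $M=M_{\rm P}$ we have $\operatorname{tr}M=2\sum_{i<j}w_{ij}$, so $E\operatorname{tr}M\asymp nL_n$. Terms with disjoint pairs of indices are independent. Hence
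$$\operatorname{Var}(\operatorname{tr}M)+E\|M\|_F^2\le C(n^2Ew_{12}^2+n^3Ew_{12}w_{13})\le Cn(e^{L_n}+L_n^2),$$
which is $o(n^2L_n^2)$ by (10). Also, $\beta(M)\le2\operatorname{tr}M$.

Finally, $(M\varepsilon)_i=\sum_{j\ne i}w_{ij}(\varepsilon_i-\varepsilon_j)$. Minkowski's inequality given the sites, together with (2), yields
$$E|M\varepsilon|^2\le C\sum_iE\Big(\sum_{j\ne i}w_{ij}^{1/2}\Big)^2\le CnL_n.$$
All conditions of Lemma 4 hold. The last assertion of the theorem follows from $E\{Z(h)-Z(0)\}^2\le|h|^2\int|\omega|^2\mathcal F(d\omega)$. ∎

### Proof of Theorem 3

Averaging over sign vectors gives $T_n\le\beta(\Sigma^{-1})=O_p(nL_n)$. By the Cauchy–Schwarz inequality for traces,
$$(\operatorname{tr}M_{\rm P})^2\le T_n\operatorname{tr}(M_{\rm P}\Sigma M_{\rm P}).$$
The last trace is the conditional mean of $|M_{\rm P}\varepsilon|^2$ given the sites. The preceding proof therefore gives $nL_n/T_n=O_p(1)$.

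Let $M=M_{\rm G}$. We have $0\preceq M\preceq\Sigma^{-1}$, and $\Sigma^{-1}-M$ has rank one. By Theorem 1,
$$\operatorname{tr}M=T_n+O_p(n),\qquad\|M\|_F^2\le\|\Sigma^{-1}\|_F^2\le\|\Sigma^{-1}\|T_n=O_p(n^2L_n).$$
Since $M\Sigma M=M$, the conditional mean of $|M\varepsilon|^2$ is $\operatorname{tr}M$. Lemma 4 applies and gives, under $P_{n,0}$,
$$T_n^{1/2}\{\hat\theta(M)-\theta_0\}=\Sigma_g^{-1}T_n^{-1/2}\dot G^TM\varepsilon+o_p(1).\tag{11}$$

We next show that knowing $\mu$ adds no information at this order. Fix $\delta>0$, let $f(\zeta)=\exp(-\delta\,\zeta\cdot\zeta/n)$, and put $v_i=f(s_i)$. For large $n$, (5) gives $v^T\Sigma^{-1}v\le C\|f\|_*^2\le Cn/\delta$. Also, $|\mathbf 1-v|_\infty\le\delta$. Thus
$$\mathbf 1^T\Sigma^{-1}\mathbf 1\le Cn/\delta+2\delta^2\beta(\Sigma^{-1}).$$
As $\delta$ is arbitrary, $\mathbf 1^T\Sigma^{-1}\mathbf 1=o_p(T_n)$. Centering the columns of $\dot G$, and using (6) and the Cauchy–Schwarz inequality, we obtain $\dot G^T\Sigma^{-1}\dot G/T_n\overset p\to\Sigma_g$.

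Put $\Delta_n=T_n^{-1/2}\dot G^T\Sigma^{-1}(\varepsilon-\mu\mathbf 1)$. It is Gaussian given the sites and covariates, so $\Delta_n\overset d\to N(0,\Sigma_g)$. Its difference from $T_n^{-1/2}\dot G^TM\varepsilon$ has conditional mean zero and conditional covariance $\dot G^T(\Sigma^{-1}-M)\dot G/T_n=o_p(1)$. Hence the right side of (11) is $\Sigma_g^{-1}\Delta_n+o_p(1)$.

Let $\theta=\theta_0+T_n^{-1/2}u$. This lies in $\Theta$ for large $n$, because $T_n\ge n/\operatorname{Var}(\varepsilon_1)$. The entries of $d_\theta-T_n^{-1/2}\dot Gu$ are $O(1/T_n)$, so its quadratic form in $\Sigma^{-1}$ is $o_p(1)$. Consequently,
$$\log\frac{dP_{n,u}}{dP_{n,0}}=d_\theta^T\Sigma^{-1}(\varepsilon-\mu\mathbf 1)-\tfrac12d_\theta^T\Sigma^{-1}d_\theta=u^T\Delta_n-\tfrac12u^T\Sigma_gu+o_p(1).$$
Le Cam's third lemma gives the limit under $P_{n,u}$, and Lemma 1(ii) gives the risk bound. ∎

### Proof of Theorem 4

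*Step 1: the tail of the kriging precision.* For $1\le\ell\le\infty$, put $K_\ell=K(\Pi\cap B_\ell)$. Define $\Lambda_\ell$ and $\kappa_\ell$ like $\Lambda$ and $\kappa$, using only the points of $\Pi\cap B_\ell$.

For finite $\ell$, let $w$ be the coefficient vector of the kriging error, including the coefficient one at the origin. Put $K_\ell'=K_\ell1\{|w|^2\le3\}$ and $K_\infty'=K_\infty$. We claim that
$$xP(K_\ell'>x)\to\kappa_\ell<\infty\qquad(x\to\infty).\tag{12}$$

By Lemmas 2 and 3(i), the event $\{\Pi\cap B_1=\emptyset\}$ contributes $O(x^{-9/8})$ to the probability. On its complement, apply the Mecke formula to the nearest point $h=k/\sqrt x$. This gives
$$xP(K_\ell'>x)=o(1)+\lambda\int_{|k|\le\sqrt x}P\{K_\ell'[\Pi\cup\{h\}]>x,\ \Pi\cap B_{|h|}=\emptyset\}\,dk,$$
where the brackets indicate the configuration used in place of $\Pi$. The same lemmas bound the integrand by $\min(1,C|k|^{-9/4})$, which is integrable on $\mathbb R^2$.

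Fix $\Pi$. Let $\bar Z(s)$ be the residual of $Z(s)$ after projection on the closed span of $\{Z(t):t\in\Pi\cap B_\ell\}$. Almost surely $\bar Z(0)\ne0$, because $K(\Pi)<\infty$. Mean-square differentiability gives
$$\frac x{K_\ell[\Pi\cup\{h\}]}=\frac{\det\operatorname{Var}\big(\bar Z(0),\sqrt x\{\bar Z(h)-\bar Z(0)\}\big)}{\operatorname{Var}\bar Z(h)}\to k^T\Lambda_\ell k.$$

The kriging weight of $Z(h)$ is $\operatorname{Cov}\{\bar Z(0),\bar Z(h)\}/\operatorname{Var}\bar Z(h)$, which tends to one. For finite $\ell$, the other weights then tend to zero, since the remaining variables are finitely many and linearly independent. Thus $|w|^2\to2$.

The set $\{k:k^T\Lambda_\ell k=1\}$ has measure zero, and $\{k:k^T\Lambda_\ell k<1\}$ has area $\pi(\det\Lambda_\ell)^{-1/2}$. Dominated convergence proves (12), including finiteness.

As $\ell\to\infty$, $\Lambda_\ell$ decreases to $\Lambda$, so $\kappa_\ell\uparrow\kappa$. Also $\kappa>0$, because $\Lambda\preceq\operatorname{Var}\nabla Z(0)$. Integrating (12) gives
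$$E\min(K_\ell',x)\sim\kappa_\ell\log x.\tag{13}$$

*Step 2: an upper bound for Poisson sites.* Let $T_n^*$ be the trace of the inverse error covariance matrix at the sites $\Pi\cap R_n$. Each diagonal entry of an inverse covariance matrix is the reciprocal of the conditional variance of one observation given the others. The entry at $t$ is therefore at most $\min\{K(\Pi_t),\tau_n^{-2}\}$.

As in the proof of Theorem 1, with probability tending to one,
$$T_n^*\le A_n:=\sum_{t\in\Pi\cap R_n}\min\{K(\Pi_t),H_n\}.$$
The expected number of sites is $n$ and $\log H_n\sim L_n$. By (13), $EA_n\sim\kappa nL_n$.

*Step 3: a lower bound for Poisson sites.* Fix $\ell<\infty$, put $H_n'=e^{L_n}/L_n$, and let
$$A_n'=\sum_{t\in\Pi:\ t+B_\ell\subset R_n}\min\{K_\ell'[\Pi_t],H_n'\}.$$
Applied to the noisy observations, the coefficients $w$ give error variance $1/K_\ell+\tau_n^2|w|^2$. Since $\tau_n^2\le1/(L_nH_n')$, it follows that $T_n^*\ge A_n'/(1+3/L_n)$. The boundary of $R_0$ has measure zero, so (13) gives $EA_n'\sim\kappa_\ell nL_n$.

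Let $S_Q$ be the contribution to $A_n'$ of a cell $Q$. Then $S_Q\le H_n'N_Q$ and $ES_Q\le CL_n$. Hence
$$ES_Q^2\le H_n'\log n\;ES_Q+(H_n')^2E[N_Q^21\{N_Q>\log n\}]\le Ce^{L_n}\log n,$$
because the last expectation decays faster than every power of $n$. Contributions of cells more than $2\ell$ apart are independent. By (10),
$$\operatorname{Var}A_n'\le C_\ell\,ne^{L_n}\log n=o(n^2L_n^2).$$
Thus $A_n'/(nL_n)\overset p\to\kappa_\ell$. Letting $\ell\to\infty$ gives $T_n^*/(nL_n)\ge\kappa-o_p(1)$.

It follows that the negative part of $A_n/(nL_n)-\kappa$ tends to zero in probability. It is bounded, so it also tends to zero in mean. Since $EA_n/(nL_n)\to\kappa$, the positive part does too. Therefore $T_n^*/(nL_n)\overset p\to\kappa$.

*Step 4: exactly $n$ sites.* Realize $\Pi\cap R_n$ as $\{\sqrt n\,U_i:i\le N\}$, where $N$ is Poisson with mean $n$ and independent of the $U_i$. Adding a site cannot decrease the trace of the inverse. For every $\delta>0$,
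$$P\{T_n>(\kappa+\delta)nL_n\}\,P(N\ge n)\le P\{T_n^*>(\kappa+\delta)nL_n\}\to0.$$
The lower tail is treated in the same way with $\{N\le n\}$. Both events for $N$ have probability tending to $1/2$, so $T_n/(nL_n)\overset p\to\kappa$. The last assertion follows from Theorem 3. ∎

### Proof of Proposition 1

By the final paragraph of the proof of Theorem 1, it suffices to show that $\beta(\Sigma^{-1})=O_p(n)$. Let $|v|_\infty\le1$. As in (5), every smooth compactly supported $f$ with $f(s_i)=v_i$ satisfies
$$v^T\Sigma^{-1}v\le C\|f\|_{H^{\nu+d/2}}^2,$$
where the norm is the Sobolev norm. Fix a smooth function $\chi$ with $\chi(0)=1$, supported in the open ball of radius $1/2$. Write $r_{ij}=|s_i-s_j|$.

Suppose that $d=2$ and $\nu<1$. Put $\rho_i=\min(1,\min_{j\ne i}r_{ij})$ and $f(s)=\sum_iv_i\chi((s-s_i)/\rho_i)$. The supports are disjoint, so for every $v$,
$$\|f\|_{H^1}^2\le C\sum_iv_i^2,\qquad\|f\|_{H^2}^2\le C\sum_iv_i^2\rho_i^{-2}.$$
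Interpolation of the linear map $v\mapsto f$ gives $\|f\|_{H^{1+\nu}}^2\le C\sum_iv_i^2\rho_i^{-2\nu}$. Since $P(\rho_i<r)\le Cr^2$, we have $E\sum_i\rho_i^{-2\nu}=O(n)$.

Suppose that $d\ge3$. Take $f=\sum_iv_if_i$, where
$$f_i(s)=\chi(s-s_i)\prod_{j:\,0<r_{ij}\le1}\Big\{1-\frac{(s-s_i)\cdot(s_j-s_i)}{r_{ij}^2}\Big\}.$$
For a fixed integer $k\ge\nu+d/2$, the product rule gives $\|f_i\|_{H^k}^2\le C\prod_j(C/r_{ij}^2)$. If the product has $N_i$ factors, the support of $f_i$ meets at most $N_i+1\le2^{N_i}$ of the supports. Therefore
$$\|f\|_{H^k}^2\le C\sum_i\prod_{j:\,0<r_{ij}\le1}\frac C{r_{ij}^2}.$$
The right side does not depend on $v$, and its expectation is at most
$$Cn\Big(1+\frac Cn\int_{|h|\le1}|h|^{-2}dh\Big)^{n-1}=O(n).\qquad∎$$
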